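# On equilibrium stopping with an impatient minority: a square-root criterion and the Bernoulli free boundary problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner without commitment stops a diffusion on behalf of a group whose discount rate $\rho$ varies across members, and aggregates their expected payoffs through an attitude function $\phi$. We determine the influence of a small and very impatient minority. The diffusion is uniformly elliptic in $\mathbb R^d$ with smooth bounded coefficients. The payoff is bounded, and is either smooth and bounded away from zero or of put type. The attitude function is $C^1$ with $\phi'>0$ and $\phi(0)$ finite.

If $\mathbb E\sqrt\rho=\infty$, no equilibrium waits while the payoff is positive. Suppose instead that $\rho$ concentrates at a rate $r_0>0$, that $\mathbb E\sqrt{2\rho}\to\sqrt{2r_0}+k$, and that $y\phi'(y)$ is nondecreasing. Then the best equilibrium value converges to the largest viscosity solution of a one-phase Bernoulli problem, in which smooth fit is replaced by a kink proportional to $k$. Convergence holds for all $(r_0,k)$ outside a set that is countable on each ray from the origin, and two-sided bounds hold for every pair. The limit does not depend on $\phi$, and neither randomization nor history dependence improves it. The condition on $y\phi'(y)$ cannot be weakened.

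**Mathematics Subject Classification (2020)**: 60G40, 35R35, 91B14, 91A15

**Keywords**: Diverse discount rates, attitude function, time inconsistency, mild equilibrium, smooth fit, Bernoulli problem

## 1. Introduction

People who share a long-term project seldom share a discount rate. When the group can commit to a plan, its most patient members govern the valuation of the distant future (Weitzman, 2001), and a small impatient minority hardly affects the value. Without commitment, a plan to wait must be approved again at every instant, including just before it ends, when the majority has almost nothing left to gain. At such moments a few very impatient members can outweigh everyone else. This paper measures their power and identifies the stopping problem that results.

We use the criterion of Deng, Yu and Zhang (2023),
$$
\int_{[0,\infty)}\phi\big(\mathbb E^x[e^{-r\tau}g(X_\tau)]\big)\,dF(r), \tag{1.1}
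$$
where $F$ is the law of $\rho$. For a put on a class of one-dimensional diffusions, they prove that an optimal equilibrium exists and is independent of $\phi$, provided that $y\phi'(y)$ is nondecreasing. They also give examples with no optimal equilibrium. Our starting point is a feature of their explicit thresholds: they involve the integral of a function that grows like $\sqrt r$. A fraction $\varepsilon$ of the group with a rate of order $\varepsilon^{-2}$ therefore moves the threshold by an amount that does not vanish with $\varepsilon$.

Most related work concerns a single discount function. This covers linear $\phi$, for which (1.1) is the weighted discounting of Ebert, Wei and Zhou (2020). Mild equilibria originate in Huang and Nguyen-Huu (2018), and optimal ones are constructed by Huang and Zhou (2020) and Huang and Wang (2021). Weak equilibria were introduced by Christensen and Lindensjö (2018), and Wang and Zhou (2026) construct them in several dimensions on a finite horizon. In dimension one, Bayraktar, Wang and Zhou (2023) show that optimal mild equilibria are weak and satisfy smooth fit. The closest stability result is that of Bayraktar, Wang and Zhou (2022), who perturb the drift, volatility and payoff in dimension one with the discount function fixed. Harris and Laibson (2013) study a different singular limit, in which a present bias of fixed size acts over a vanishing period.

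We make three contributions, under the standing conditions of Section 2.

First, we bound the payoff at which any equilibrium can still wait by a quantity of order $1/\mathbb E\sqrt\rho$, for every attitude function and in every dimension. For payoffs of put type, and with $y\phi'(y)$ nondecreasing, waiting at a positive payoff is possible if and only if $\mathbb E\sqrt\rho<\infty$ (Theorem 3.2).

Second, we let $F_n\to\delta_{r_0}$ weakly, with $r_0>0$ and
$$
\int\sqrt{2r}\,dF_n(r)\longrightarrow\sqrt{2r_0}+k . \tag{1.2}
$$
Every sequence converging weakly to $\delta_{r_0}$ has a subsequence satisfying (1.2) with $k\in[0,\infty]$. The average discount function tends uniformly to $e^{-r_0t}$, and the value under commitment tends to the classical optimal stopping value. For $0<k<\infty$, the equilibria are governed instead by
$$
U\ge g,\qquad(\mathcal L-r_0)U=0\ \text{ in }\{U>g\},\qquad|\sigma^\top\nabla(U-g)|=kg\ \text{ on }\partial\{U>g\}. \tag{1.3}
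$$
Here $\mathcal L$ is the generator of $X$ and $\sigma$ its volatility. This is a one-phase Bernoulli problem, of the type studied by Alt and Caffarelli (1981). Our main result, Theorem 5.3, identifies the limit of the best equilibrium value with the largest viscosity solution of (1.3). It requires $y\phi'(y)$ to be nondecreasing, and $(r_0,k)$ to avoid an exceptional set that is countable on each ray. It also provides equilibria that are nearly optimal simultaneously at all states in a compact set. We are not aware of an earlier link between time-inconsistent stopping and the Bernoulli problem.

Third, we show that the condition on $y\phi'(y)$ is necessary for this result (Proposition 6.1). Under that condition, and if the classical problem is nontrivial, the classical value is recovered exactly when $k=0$ (Corollary 6.3). If in addition $\inf g>0$, all waiting disappears with a jump at a finite value of $k$ (Proposition 6.4). We do not treat weak limits $F$ other than point masses.

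Section 2 sets up the model and Section 3 proves the square-root criterion. Section 4 constructs the largest solution of (1.3) and approximates it by smooth regions, without using any regularity theory for its free boundary. Section 5 proves the limit theorem. Section 6 examines the roles of $\phi$ and $k$.

## 2. Problem Formulation

Let $dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t$ in $\mathbb R^d$. Write
$$
a=\sigma\sigma^\top,\quad \mathcal L=\tfrac12\operatorname{tr}(aD^2)+b\cdot\nabla,\quad |q|_x=|\sigma(x)^\top q|,\quad\langle x\rangle=\sqrt{1+|x|^2}.
$$
The space $C_b^\infty$ consists of the smooth functions that are bounded together with each derivative. Two conditions are in force throughout.

**C-(i)**: $b,\sigma\in C_b^\infty$, and $\sigma$ is a square matrix with bounded inverse.

**C-(ii)**: $g=G^+$, where $G\in C_b^\infty$, $\inf(|G|+|\nabla G|)>0$ and $\bar g:=\sup g>0$.

These allow every $C_b^\infty$ payoff that is bounded away from zero. They also allow the basket put $(K-\sum_ie^{x_i})^+$ in a nondegenerate Black–Scholes model, after a smooth truncation of the negative values of $K-\sum_ie^{x_i}$. We say that $g$ is *of put type* if $G$ changes sign.

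An *attitude function* is a function $\phi\in C([0,\infty))\cap C^1((0,\infty))$ with $\phi'>0$. This excludes $\phi=\ln$. The following condition of Deng, Yu and Zhang (2023) is assumed only where stated.

**C-(iii)**: $y\mapsto y\phi'(y)$ is nondecreasing.

It says that $\phi\circ\exp$ is convex. By Jensen's inequality, it implies
$$
\int\phi(y_r)\,dF(r)\ge\phi\Big(\exp\int\ln y_r\,dF(r)\Big). \tag{2.1}
$$

A *plan* is a stopping time $\tau$ of any filtration $(\mathcal F_t)$ that satisfies the usual conditions and for which $W$ is a Brownian motion. Plans may thus be randomized and depend on the past. Never stopping pays zero. We express the value of a plan in units of the payoff:
$$
v_F(x,\tau):=\phi^{-1}\Big(\int\phi\big(\mathbb E^x[e^{-r\tau}g(X_\tau)]\big)\,dF(r)\Big).
$$
For a Borel set $R$, let $\tau_R=\inf\{t\ge0:X_t\in R\}$ and $\tau_R^+=\inf\{t>0:X_t\in R\}$.

**Definition 2.1 (Mild equilibrium).** A Borel set $R$ is a mild equilibrium if $v_F(x,\tau_R^+)\ge g(x)$ for $x\notin R$ and $v_F(x,\tau_R^+)\le g(x)$ for $x\in R$.

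This is the fixed point condition $\Theta(R)=R$ of Deng, Yu and Zhang (2023). Our upper bounds hold for a larger class. Let $\mathbb E_t$ and $\mathbb P_t$ denote conditioning on $\mathcal F_t$. On $\{t<\tau\}$ put
$$
Y_t^r:=\mathbb E_t[e^{-r(\tau-t)}g(X_\tau)],
$$
computed from a regular conditional law, so that it is continuous in $r$.

**Definition 2.2 (Credible plan).** A plan is credible if, for every $t\ge0$,
$$
\int\phi(Y^r_t)\,dF(r)\ge\phi(g(X_t))\quad\text{a.s. on }\{t<\tau\}.
$$

Credibility only asks that no future planner prefers to stop at once. By the Markov property, $\tau_R$ is credible for each mild equilibrium $R$. Define
$$
V_F(x):=\sup_{R\text{ mild equilibrium}}v_F(x,\tau_R),\qquad\overline V_F(x):=\sup_{\tau\text{ credible}}v_F(x,\tau).
$$
Then $g\le V_F\le\overline V_F$. An optimal equilibrium, when one exists, attains $V_F$ at every state. The constant $C$ below may change from line to line.

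## 3. A Square-root Criterion for Waiting

We first estimate what an impatient member loses near the stopping boundary. For an open set $D$, write
$$
u_r^D(x):=\mathbb E^x[e^{-r\tau_{D^c}}g(X_{\tau_{D^c}})].
$$

**Lemma 3.1.** *Let $h\ge0$ be continuous on $\overline D$ and vanish exactly on $\partial D$, and let $\delta>0$. Suppose that on $\{x\in D:h<\delta\}$ the function $h$ is $C^2$ with bounded derivatives, $\inf|\nabla h|_x>1$ and $\inf G>0$. Then*
$$
u_r^D\ge G\exp\big(-(\sqrt{2r}+C)h\big)\quad\text{on }\{h\le\delta/2\},\quad\text{for all }r\ge0.
$$
*The constant $C$ depends only on $b,\sigma,G,\delta$ and the bounds in the hypothesis.*

*Proof.* Put $\beta=\sqrt{2r}+C_0$ and $w=G(e^{-\beta h}-e^{-\beta\delta})/(1-e^{-\beta\delta})$. On $\{0<h<\delta\}$,
$$
(1-e^{-\beta\delta})e^{\beta h}(\mathcal L-r)w\ge G\big(\tfrac12\beta^2|\nabla h|_x^2-r\big)-C(1+\beta).
$$
This is nonnegative for all $r$ if $C_0$ is large. Also $w=g$ where $h=0$, and $w=0$ where $h=\delta$. Optional stopping gives $u_r^D\ge w$ for $r>0$. By concavity of $1-e^{-\beta y}$ in $y$,
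$$
w\ge Ge^{-\beta h}(1-h/\delta)\ge Ge^{-(\beta+2/\delta)h}\quad\text{when }h\le\delta/2.
$$
For $r=0$, use $u_0^D\ge u_r^D$ and let $r\downarrow0$. ∎

Fix $p>0$ and $m\ge0$ with $|\nabla G|_x\le p$ and $\mathcal LG\le m$. Let $\alpha_r\ge0$ solve $\frac12p^2\alpha^2+m\alpha=r$. Note that $\alpha_r\ge\sqrt{2r}/p-m/p^2$.

**Theorem 3.2.** *Let $F$ be any distribution on $[0,\infty)$.*

*(a) For every attitude function, every credible plan and every $t\ge0$,*
$$
g(X_t)\le\frac2{\int\alpha_r\,dF(r)}\quad\text{a.s. on }\{t<\tau\}.
$$
*Hence $\overline V_F\le\max\{g,\,2/\int\alpha_r\,dF\}$. In particular, $\overline V_F=g$ if $\int\sqrt r\,dF=\infty$.*

*(b) Assume C-(iii), that $g$ is of put type, and that $\int\sqrt r\,dF<\infty$. Then $\{G\ge c\}$ is a mild equilibrium for all small $c>0$.*

*Proof.* (a) Let $g^\circ\ge0$ be the least constant such that $g(X_t)\le g^\circ$ a.s. on $\{t<\tau\}$ for all $t$. Suppose that $g^\circ>0$ and $g^\circ\int\alpha_r\,dF>2$. Then some compact interval $I\subset\{r:g^\circ\alpha_r>1\}$ satisfies $g^\circ\int_I\alpha_r\,dF>1$.

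For small $s>0$, choose $t$ and an event in $\mathcal F_t$ of positive probability on which $t<\tau$ and $y:=g(X_t)>g^\circ-s$. We work on this event. Put
$$
\Pi=g(X_\tau),\qquad\Delta=\tau-t,\qquad\xi=\mathbb E_t\Pi-y.
$$
Path continuity gives $\Pi\le g^\circ$, so $\xi\le s$. Moreover $\xi>0$. Otherwise $Y_t^r\le y$, strictly for $r>0$, which contradicts credibility because $F\ne\delta_0$.

Fix $r\in I$ and let $\ell(v)=(1+\alpha_r(v-y))^+$. For small $s$ we have $\ell(0)=0$, and so $\ell(g)\le e^{\alpha_r(G-y)}$. The process $e^{-ru+\alpha_rG(X_u)}$ is a bounded supermartingale. Therefore
$$
\mathbb E_t[e^{-r\Delta}\ell(\Pi)]\le1,\qquad\text{while}\qquad\mathbb E_t[\ell(\Pi)]\ge1+\alpha_r\xi.
$$
By convexity, $\ell(v)\le v(1+\alpha_rs)/y$ on $[0,y+s]$. Subtracting the two inequalities yields
$$
y+\xi-Y_t^r=\mathbb E_t[(1-e^{-r\Delta})\Pi]\ge\frac{y\alpha_r}{1+\alpha_rs}\,\xi.
$$
Thus $Y_t^r\le y+\xi(1-c_r)$ for all $r\ge0$, where $c_r=\mathbf 1_I(r)\,y\alpha_r/(1+\alpha_rs)$ is bounded. As $s\downarrow0$, credibility gives
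$$
0\le\frac1\xi\int\big[\phi(y+\xi(1-c_r))-\phi(y)\big]dF(r)=\phi'(g^\circ)\Big(1-g^\circ\int_I\alpha_r\,dF\Big)+o(1),
$$
a contradiction. The bound on $\overline V_F$ follows, since a plan either stops at time zero or pays at most $g^\circ$.

(b) Choose $c_0>0$ with $|\nabla G|_x\ge c_0$ on $\{|G|\le c_0\}$. For $0<c\le c_0/2$, let $D=\{G<c\}$. Apply Lemma 3.1 to the constant payoff $1$, with $h=2(c-G)/c_0$ and $\delta=2$. On $\{0<G<c\}$ this gives
$$
\exp\int\ln u_r^D\,dF(r)\ge ce^{-C'(c-G)}\ge c-cC'(c-G),
$$
where $C'<\infty$ does not depend on $c$. The right side is at least $G$ once $cC'\le1$, and (2.1) gives the equilibrium inequality. That inequality is trivial where $g=0$. On $D^c$ the hitting time is zero, because the boundary is smooth. ∎

**Remark 3.3.** The discount function $\exp(-t^\gamma)$ with $0<\gamma<1$, from the constant-sensitivity family of Ebert and Prelec (2007), corresponds to linear $\phi$ and a positive $\gamma$-stable rate. Here $\mathbb E\sqrt\rho<\infty$ exactly when $\gamma>1/2$. Such an agent can hold an in-the-money basket put in equilibrium if and only if $\gamma>1/2$.

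## 4. The Bernoulli Problem and Its Approximation

### 4.1 The largest solution

Fix $r>0$ and $k\ge0$. We use relaxed viscosity subsolutions, in which a closed set is carried along with the function; see Feldman and Kim (2025) and Abedin, Feldman and Stinson (2026). The function $z$ represents $U-G$.

**Definition 4.1.** Let $A\subset\mathbb R^d$ be closed, and let $z:A\to[0,\infty)$ be bounded and upper semicontinuous. A $C^2$ function $\psi$ *tests* $(A,z)$ at $x\in A$ if $\psi(x)=z(x)$ and $\psi\ge z$ on $A$ near $x$. The pair is an *$(r,k)$-subsolution* if every such test satisfies at least one of the following:

- **(S1)** $(\mathcal L-r)(G+\psi)(x)\ge0$;
- **(S2)** $z(x)=0$ and $|\nabla\psi(x)|_x\ge kg(x)$.

We extend $z$ by zero outside $A$. The next result follows Perron's method, which Caffarelli (1988) developed for problems of this type. We include the proof because our domain is unbounded and the coefficients vary.

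**Proposition 4.2.** *There is a largest $(r,k)$-subsolution $(A,z)$. The function $U_{r,k}:=G+z$ has the following properties.*

*(a) $g\le U_{r,k}\le\bar g$, and there is $c>0$ with $z\ge c$ on $\{G\le2c\}$.*

*(b) $U_{r,k}$ is Lipschitz, with a constant that is locally uniform in $(r,k)$, and $(\mathcal L-r)U_{r,k}=0$ in $\{z>0\}$.*

*(c) If $\psi\in C^2$, $\psi\le z$ near $x$ and $\psi(x)=z(x)=0$, then $|\nabla\psi(x)|_x\le kg(x)$.*

*(d) $U_{r,k}$ is nonincreasing in $r$ and in $k$, and $U_{r,0}(x)=\sup_\tau\mathbb E^x[e^{-r\tau}g(X_\tau)]$.*

We call a subsolution satisfying (b) and (c) a viscosity solution of (1.3). Thus $U_{r,k}$ is the largest one.

*Proof.* Every subsolution satisfies $G+z\le\bar g$. Otherwise, for small $\eta>0$, the function $G+z-\eta\langle x\rangle$ has a maximum on $A$ at a point where $G+z>\bar g$. There (S1) gives $r\bar g\le C\eta$, which is false.

Let $A$ be the closure of the union of the sets of all subsolutions, and let $z$ be the upper semicontinuous envelope on $A$ of their supremum. A strict test of this pair is a limit of tests of individual subsolutions, at nearby points and with vanishing additive constants. Both (S1) and (S2) pass to the limit. Adding $|\cdot-x|^4$ makes any test strict, so $(A,z)$ is the largest subsolution.

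(a) Put $\vartheta(s)=((s+12c)^+)^2/(64c)$, and consider $z_0=\vartheta(G)-G$ on $\{G\le4c\}$. We have $\vartheta(4c)=4c$ and $\vartheta'\le\frac12$ on $(-\infty,4c]$, so $z_0\ge(4c-G)/2$. We check that this pair is a subsolution for small $c$.

Where $-12c<G<4c$, (S1) holds because $\vartheta''=1/(32c)$ and $|\nabla G|$ is bounded below. Where $G\le-12c$, the function $G+\psi$ has a local minimum equal to zero for any test $\psi$, which again gives (S1). Where $G=4c$, any test has $|\nabla\psi|_x\ge\frac12|\nabla G|_x\ge4kc$, which is (S2). Hence $z\ge z_0$, and (a) follows.

(b) Write $f=(\mathcal L-r)G$. On all of $\mathbb R^d$ we have $(\mathcal L-r)z\ge-\|f\|_\infty$ in the viscosity sense. This follows from (S1) where $z>0$, and from minimality where $z=0$.

Let $m=z(x_0)>0$ and $B=B_l(x_0)$, with $l=c_1m$ and $c_1$ small. Let $h_0$ solve $(\mathcal L-r)h_0=0$ in $B$ with boundary data $z$. Let $h_1$ solve $(\mathcal L-r)h_1=-f$ with zero boundary data, so that $|h_1|\le Cl\operatorname{dist}(\cdot,\partial B)$. In comparison arguments, we approximate the data $z$ from above by continuous functions.

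Comparison gives $h_0(x_0)\ge m-Cl^2\ge m/2$. The Harnack inequality and the Hopf lemma, rescaled to $B$, then give
$$
h:=h_0+h_1\ge\Lambda\operatorname{dist}(\cdot,\partial B),\qquad\text{where }\Lambda\to\infty\text{ as }c_1\downarrow0.
$$
In particular $h>0$ in $B$. A positive maximum of $z-h$ would lie in $\{z>0\}$ and contradict (S1), so $z\le h$ in $B$.

Replace $z$ by $h$ in $B$, and $A$ by $A\cup\overline B$. The new pair is upper semicontinuous and satisfies (S1) in $B$. A test at a point of $A\setminus B$ also tests the old pair. A test at a point of $\partial B\setminus A$ has $|\nabla\psi|\ge\Lambda$, so it satisfies (S2) if $c_1$ is small enough. By maximality, $z=h$ in $B$.

Thus $\{z>0\}$ is open and the equation holds there. The interior gradient estimate gives $|\nabla z(x_0)|\le C(m/l+l)\le C$. Since $z$ is nonnegative and upper semicontinuous, it is continuous at its zeros. It is therefore Lipschitz.

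(c) Suppose that the inequality fails, and put
$$
\psi_1=(1-\eta)\psi+K\psi^2-|\cdot-x|^2+\varepsilon.
$$
Choose in turn $\eta$ small, $K$ large, a small ball $B$ around $x$, and $\varepsilon>0$ small. Then $(\mathcal L-r)(G+\psi_1)>0$ and $|\sigma^\top\nabla\psi_1|>kg$ on $\overline B$, while $\psi_1<z$ on $\partial B$. The maximum of $(A,z)$ and $(\overline B\cap\{\psi_1\ge0\},\psi_1)$ is then a subsolution exceeding $z$ at $x$, a contradiction.

(d) Monotonicity follows from the definition and $U_{r,k}\ge0$. The classical value minus $G$, with $A=\mathbb R^d$, is an $(r,0)$-subsolution. Conversely, (a), (b) and optional stopping show that $U_{r,0}$ is the value of stopping on $\{z=0\}$. ∎

Put
$$
U^-_{r,k}:=\lim_{\lambda\downarrow1}U_{\lambda r,\lambda k}\le U_{r,k},
$$
and call $(r,k)$ *regular* if $U^-_{r,k}=U_{r,k}$. **All but countably many pairs on each ray from the origin are regular.** Indeed, for each rational $x$ the monotone function $\lambda\mapsto U_{\lambda r,\lambda k}(x)$ has only countably many jumps, and (b) extends equality from rational points to all points. Every pair $(r,0)$ is regular, because the classical value is continuous in $r>0$.

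### 4.2 Approximation by smooth regions

To verify the equilibrium inequality, we need a uniformly smooth region along whose boundary the kink is strictly larger than $kg$. The next result provides one.

**Proposition 4.3.** *Let $r>0$, $k\ge0$, $\lambda>1$ and $\eta>0$. There is $\zeta\in C_b^\infty$ with $\inf(|\zeta|+|\nabla\zeta|)>0$ such that $D=\{\zeta>0\}$ and $u=u_r^D$ satisfy the following.*

*(a) $u-G\ge\zeta^+$ and $u\ge U_{\lambda r,\lambda k}-2\eta$ on $\mathbb R^d$. Also $\zeta\ge c/2$ on $\{G\le2c\}$ for some $c>0$.*

*(b) $u\in C_b^2(\overline D)$ and $\inf_{x\in\partial D}|\nabla(u-G)(x)|_x/G(x)>k$.*

The set $D$ may be empty or unbounded.

*Proof.* Let $(A,z)$ be the largest $(\lambda r,\lambda k)$-subsolution, and let $c$ be as in Proposition 4.2(a). If $A=\emptyset$, take $\zeta=-1$. Otherwise we may decrease $\eta$, and we assume $\eta<c/4$.

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,c]$ and to $0$ on $[2c,\infty)$. Put $z_1=z-\eta\chi(G)\ge0$, which equals $z$ near its zeros. For small $\eta$ there is $\gamma>0$ with
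$$
(\lambda-1)r(G+z)+\eta(r-\mathcal L)[\chi(G)]\ge\gamma.
$$
Indeed, the left side is at least $\eta r$ where $G\le c$, and at least $(\lambda-1)rc-C\eta$ elsewhere. So every test $\psi$ of $(A,z_1)$ at $y$ satisfies
$$
(\mathcal L-r)(G+\psi)(y)\ge\gamma,\qquad\text{or}\qquad z_1(y)=0\ \text{ and }\ |\nabla\psi(y)|_y\ge\lambda kG(y). \tag{4.1}
$$
In the second case $G(y)>2c$. If $k>0$, fix $k<k_1<k_2<\lambda k$. If $k=0$, put $k_1=k_2=0$.

*Step 1: a sup-convolution.* We modify the usual sup-convolution (Crandall, Ishii and Lions, 1992) by a term that moves the free boundary outward. With $\Phi(x,y)=\frac12|\sigma(x)^{-1}(x-y)|^2$, set
$$
w(x)=\max_{y\in A}\Big[z_1(y)-\frac{\Phi(x,y)}\varepsilon\Big]+\frac\varepsilon2k_2^2G(x)^2 .
$$
Then $w$ is continuous and bounded above, and $w^+\ge z_1$.

Let $w(x)>0$ and let $y$ be a maximizer. Since $z_1$ is Lipschitz and $w(x)\ge z_1(x)$, we have $\Phi/\varepsilon\le C|x-y|+C\varepsilon$. Hence
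$$
|x-y|\le C\varepsilon,\qquad w(x)=z_1(y)+O(\varepsilon). \tag{4.2}
$$
At every point, $w^+$ is therefore touched from below by a smooth function with Hessian at least $-CI/\varepsilon$. So $w^+$ is semiconvex, and it is Lipschitz because it is bounded.

If $w$ is differentiable at $x$, then $\nabla w(x)=q+O(\varepsilon)$, where $q=\nabla_y\Phi(x,y)/\varepsilon$ satisfies
$$
|q|_x^2=\frac{2\Phi}{\varepsilon^2}=k_2^2G(x)^2+\frac{2(z_1(y)-w(x))}\varepsilon . \tag{4.3}
$$

Now let $\psi$ touch $w$ from above at $x$. Then $w$ is differentiable there. Put $x'=x+\sigma(x)\sigma(y)^{-1}(y'-y)$. The function
$$
\tilde\psi(y')=\psi(x')-\frac\varepsilon2k_2^2G(x')^2+\frac{\Phi(x',y')}\varepsilon
$$
tests $(A,z_1)$ at $y$. Its partial derivative in $x'$ vanishes at $(x,y)$, so $\nabla\tilde\psi(y)=q$.

If $z_1(y)=0$, then (4.3) gives $|q|_x^2<k_2^2G(x)^2$. This is impossible for $k=0$. For $k>0$ and small $\varepsilon$, it gives $|q|_y<\lambda kG(y)$ by (4.2). So the first alternative of (4.1) always holds.

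Differentiate $\tilde\psi$ twice along each column of $\sigma(y)$. The point $x'$ then moves along the corresponding column of $\sigma(x)$. Both $x'-y'$ and its velocity are $O(\varepsilon)$, so the term $\Phi/\varepsilon$ contributes $O(\varepsilon)$. Thus
$$
\operatorname{tr}(a(y)D^2\tilde\psi(y))=\operatorname{tr}(a(x)D^2\psi(x))+O(\varepsilon).
$$
The lower order terms also agree up to $O(\varepsilon)$. By Alexandrov's theorem,
$$
(\mathcal L-r)(G+w)\ge\gamma-C\varepsilon\quad\text{a.e. on }\{w>0\}. \tag{4.4}
$$

*Step 2: uniform transversality.* We claim that there are $\pi\in C_b^\infty$ with $\|\pi\|_{C^2}\le\varepsilon^3$, and $\delta\in(0,\varepsilon^2/2)$, such that $w_1=w^+-\varepsilon^2+\pi$ satisfies
$$
|w_1(x)|+|q|\ge\delta\qquad\text{for all }x\in\mathbb R^d,\ q\in\partial w_1(x). \tag{4.5}
$$
Here $\partial$ is the subdifferential of a semiconvex function. We patch local perturbations by the colouring device of Donaldson (1996).

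Let $v$ be bounded and Lipschitz with $D^2v\ge-MI$, and let $Q$ be a closed unit cube with centre $x_Q$. On the graph of $\partial v$, both $x$ and $q$ are Lipschitz functions of $q+(M+1)x$, by monotonicity. Hence
$$
E=\{(q,\,v(x)-q\cdot(x-x_Q)):x\in Q,\ q\in\partial v(x)\}\subset\mathbb R^{d+1}
$$
is a Lipschitz image of a bounded subset of $\mathbb R^d$. For $\delta'\le1$, its $\delta'$-neighbourhood has volume at most $C\delta'$. For each small $\kappa$, there is therefore a point $(q_0,v_0)$ of norm at most $\kappa$ whose distance from $E$ is at least $\kappa^{d+1}/C$. Subtracting $v_0+q_0\cdot(x-x_Q)$ from $v$ yields (4.5) on $Q$, with a constant depending only on $\kappa$ and the bounds for $v$.

Divide the lattice cubes into $2^d$ parity classes. Within one class, the affine corrections can be cut off with disjoint supports and made simultaneously. Treat the classes in turn. Choose each new $\kappa$ so small that all later corrections together reduce the earlier constants by at most one half. This proves the claim.

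We now fix $\varepsilon$ small. From (4.3) and (4.4),
$$
\begin{aligned}
(\mathcal L-r)(G+w_1)&\ge\gamma/2&&\text{a.e. on }\{w_1>-\delta\},\\
G>2c\ \text{ and }\ |\nabla w_1|_x&\ge k_1G&&\text{a.e. on }\{|w_1|<\delta\}.
\end{aligned} \tag{4.6}
$$
For the second line, note that $0<w<2\varepsilon^2$ on that set, whereas $w\ge3c/4$ on $\{G\le2c\}$. Let $M>0$ satisfy $D^2w_1\ge-MI$.

*Step 3: mollification.* Let $\zeta$ be the mollification of $w_1$ at a small scale $s$. From here on, constants do not depend on $s$. We have $D^2\zeta\ge-MI$ and $|\zeta-w_1|\le Cs$. Given $x$, a minimizer $y$ of
$$
w_1(y)-\nabla\zeta(x)\cdot(y-x)+\tfrac{M+1}2|y-x|^2
$$
satisfies $|y-x|\le C\sqrt s$ and $\nabla\zeta(x)-(M+1)(y-x)\in\partial w_1(y)$. By (4.5), $|\zeta|+|\nabla\zeta|\ge\delta/2$ for small $s$.

The matrix-valued measure $D^2w_1+MI\,dy$ is nonnegative, so the first line of (4.6) holds in the sense of measures. Mollify it, and use $a(x)\ge(1-Cs)a(y)$ for $|x-y|\le s$ against this nonnegative measure. We obtain
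$$
(\mathcal L-r)(G+\zeta)\ge\gamma/2-Cs\ge0\quad\text{on }D=\{\zeta>0\}.
$$
Also $\zeta\ge z-\eta-2\varepsilon^2$ for small $s$, and we may assume $2\varepsilon^2\le\eta$. Hence $\zeta\ge c/2$ on $\{G\le2c\}$, and $g=G$ off $D$. Optional stopping gives $u\ge G+\zeta$ on $D$, which proves (a).

The boundary of $D$ is uniformly smooth, so Schauder estimates give $u\in C_b^2(\overline D)$. If $k=0$, then (b) follows from $u-G\ge\zeta$.

*Step 4: the slope when $k>0$.* Mollification can shorten the gradient at a corner of $w_1$. We show that solving the equation in $D$ restores it. Put $v=u-G\ge0$, and note that $\mathcal Lv$ is bounded on $D$ independently of $s$.

Take any point of $\partial D$ as the origin, and let $\nu$ be the inner unit normal there. By semiconvexity, $D$ contains the ball
$$
B=\{\ell>0\},\qquad\ell(\xi)=\nu\cdot\xi-M|\xi|^2/\delta .
$$
The vector $\nabla\zeta(0)$ is an average of gradients of $w_1$ over $B_s(0)$. So one of these gradients, say $q$, has $q\cdot\nu>0$ and, by (4.6), $|q|_0\ge k_1G(0)-Cs$. Write $q=\alpha\nu+q'$ with $\alpha>0$ and $q'\perp\nu$. Semiconvexity of $w_1$ gives
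$$
v(\xi)\ge\alpha\,\nu\cdot\xi+q'\cdot\xi-M|\xi|^2-Cs\quad\text{on }\overline B. \tag{4.7}
$$

Fix a small $\kappa\in(0,1)$, and put $\psi=(\alpha-\kappa)\ell+K\ell^2-2M|\xi|^2$. Choose $K$ large and then $l\le\kappa/K$ small, so that $(\mathcal L-r)(G+\psi)\ge0$ on $B\cap B_l(0)$. These choices do not depend on $s$ or on the boundary point. Let $\kappa'=\min\{\kappa,Ml/2\}$.

Suppose first that $|q'|\le\kappa'$, which is always the case if $d=1$. On $\partial B$ we have $\psi\le0\le v$. On $B\cap\partial B_l(0)$, (4.7) gives $\psi\le\alpha\,\nu\cdot\xi-2Ml^2\le v$ for small $s$. By comparison, $\partial_\nu v(0)\ge\alpha-\kappa$, and therefore
$$
|\nabla v(0)|_0\ge k_1G(0)-2\|\sigma\|_\infty\kappa-Cs. \tag{4.8}
$$

Suppose next that $|q'|>\kappa'$. By (4.7), $v(\xi)\ge\kappa'|\xi|/4$ on
$$
\Sigma=\{\xi\in\partial B:\ q'\cdot\xi\ge\tfrac12|q'||\xi|,\ C's\le|\xi|\le1/C'\}
$$
for a suitable constant $C'$. Consider a uniformly elliptic operator with bounded Hölder coefficients on a ball of fixed radius. Its Poisson kernel is at least $c'\operatorname{dist}(x,\partial B)|x-\xi|^{-d}$, where $c'>0$ depends only on the dimension, the radius and the structural constants. This follows from the Green function comparison of Hueber and Sieveking (1982). Since $v\ge0$ and $\mathcal Lv$ is bounded,
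$$
\partial_\nu v(0)\ge\frac{c'\kappa'}4\int_\Sigma|\xi|^{1-d}\,dS(\xi)-C\ge c''\ln(1/s)-C
$$
with $c''>0$. So (4.8) holds in this case too when $s$ is small.

Since $G>2c$ on $\partial D$ and $k_1>k$, choosing $\kappa$ and then $s$ small proves (b). ∎

## 5. Characterization of the Limiting Equilibrium Value

In this section $F_n\to\delta_{r_0}$ weakly, with $r_0>0$, and (1.2) holds with $k<\infty$. It follows that
$$
\int_{[M,\infty)}\sqrt{2r}\,dF_n(r)\to k\qquad\text{for every }M>r_0. \tag{5.1}
$$
Also, $\sup_t|e^{-rt}-e^{-r_0t}|\to0$ as $r\to r_0$, and $\phi$ is continuous on $[0,\bar g]$. Hence
$$
\sup_{x,\tau}\big|v_{F_n}(x,\tau)-\mathbb E^x[e^{-r_0\tau}g(X_\tau)]\big|\to0, \tag{5.2}
$$
and the same uniform estimate holds for conditional values. In the limit, the minority does not affect the value of any given plan. It affects only which plans are credible.

### 5.1 An upper bound for all credible plans

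**Proposition 5.1.** *For every attitude function and every sequence $x_n\to\bar x$,*
$$
\limsup_n\overline V_{F_n}(x_n)\le U_{r_0,k}(\bar x).
$$

*Proof.* We adapt the half-relaxed limits of Barles and Perthame (1987) to the states and values visited by a plan.

Let $\tau_n$ be credible for $F_n$, starting from $x_n$. We omit $n$ from the processes. Let $Y$ be the càdlàg version of $Y^{r_0}$, with $Y_\tau=g(X_\tau)$, so that $e^{-r_0(t\wedge\tau)}Y_{t\wedge\tau}$ is a martingale. Let $\Gamma_n\subset\mathbb R^d\times[0,\bar g]$ be the closure of the union, over $t\ge0$, of the supports of the laws of $(X_t,Y_t)$ on $\{t<\tau\}$. Let $A_n$ be its projection on $\mathbb R^d$.

By right continuity, almost surely $(X_t,Y_t)\in\Gamma_n$ for all $t<\tau$. By credibility and the conditional form of (5.2),
$$
y\ge g(x)-o(1)\quad\text{uniformly for }(x,y)\in\Gamma_n. \tag{5.3}
$$

Let $\Gamma$ consist of $\{G\le0\}\times\{0\}$ and all limits of points of $\Gamma_n$ along subsequences $n\to\infty$. Let $A$ be its projection, which is closed. On $A$ put
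$$
u(x)=\max\{y:(x,y)\in\Gamma\},\qquad z=u-G.
$$
Then $u$ is upper semicontinuous and $u\ge g$. Almost surely, either $\tau_n=0$ or $(x_n,Y_0)\in\Gamma_n$. By (5.2) and maximality, it therefore suffices to show that $(A,z)$ is an $(r_0,k)$-subsolution.

Suppose that $\psi$ tests $(A,z)$ strictly at $x_0$, and that both (S1) and (S2) fail. Put $\Psi=G+\psi$. First, $u(x_0)>0$. Otherwise either $G(x_0)=0$ and (S2) holds, or $G(x_0)<0$ and $\Psi$ has a local minimum equal to zero, which gives (S1). So along a subsequence, $\Gamma_n$ contains points tending to $(x_0,u(x_0))$.

Let $B$ be a small open ball around $x_0$. By strictness, there is $\gamma>0$ such that for large $n$,
$$
y\le\Psi(x)-3\gamma\quad\text{whenever }(x,y)\in\Gamma_n\text{ and }x\in\partial B. \tag{5.4}
$$
On $\{t<\tau,\,X_t\in B\}$, let $T$ be the first exit time from $B$ after $t$. Put $\theta=\tau\wedge T$ and $\Delta=\theta-t$. Then $\Delta>0$ and $\mathbb E_t\Delta\le C$.

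*Case 1: $u(x_0)>g(x_0)$.* We may arrange that $(\mathcal L-r_0)\Psi\le0$ and $\Psi\ge g+\gamma$ on $\overline B$. Then $Y_\theta\le\Psi(X_\theta)-\gamma$. By optional stopping and Jensen's inequality,
$$
Y_t\le\Psi(X_t)-\gamma e^{-r_0C}.
$$
This contradicts the existence of points of $\Gamma_n$ tending to $(x_0,\Psi(x_0))$.

*Case 2: $u(x_0)=g(x_0)>0$.* Now $\psi(x_0)=0$ and $|\nabla\psi(x_0)|_{x_0}<kG(x_0)$. We may choose $B$, $\gamma$ and constants $g_0,p>0$ so that, on $\overline B$,
$$
G\ge g_0,\qquad|\nabla\psi|_x<p<kg_0,\qquad\mathcal L\Psi-r_0G\le-2\gamma.
$$
Let $m_n=\min_{A_n\cap\overline B}\psi$. For large $n$ in the subsequence, $m_n<\gamma$. By (5.3) and (5.4), $\psi\ge2\gamma$ on $A_n\cap\partial B$. So the minimum is attained inside $B$.

For each $s\in(0,\gamma)$, there are thus a time $t$ and an event in $\mathcal F_t$ of positive probability on which $t<\tau$, $X_t\in B$ and $\psi(X_t)<m_n+s$. We work on this event and put
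$$
N=\psi(X_\theta)-\psi(X_t),\qquad\xi=\big(\mathbb E_t[-N;\,\tau\le T]\big)^+,\qquad H=\mathbb E_t\Delta+\mathbb P_t(T<\tau).
$$
Since $X_\theta\in A_n\cap\overline B$, we have $N\ge-s$ and $0\le\xi\le s$. Also $H>0$.

We first bound the gain of a member with rate $r_0$. The difference $Y_\theta-G(X_\theta)$ vanishes on $\{\tau\le T\}$. On $\{T<\tau\}$ it is at most $N-\gamma$, by (5.4) and $\psi(X_t)<2\gamma$. By (5.3), $\mathcal LG-r_0Y\le-\mathcal L\psi-\gamma$ before $\theta$. Dynkin's formula gives
$$
Y_t-G(X_t)\le\mathbb E_t[N-\gamma;\,T<\tau]-\mathbb E_tN-\gamma\mathbb E_t\Delta\le\xi-\gamma H. \tag{5.5}
$$

Next we bound the loss of an impatient member. Put $\beta_r=\sqrt{2r}/p$. There is $M\ge2r_0$, independent of $n$, such that $(\mathcal L-r)e^{-\beta_r\psi}\le0$ on $\overline B$ for all $r\ge M$. For these rates $\mathbb E_t[e^{-r\Delta-\beta_rN}]\le1$, and so
$$
\begin{aligned}
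e^{\beta_rs}\,\mathbb E_t[1-e^{-r\Delta}]&\ge\mathbb E_t[e^{-\beta_rN}(1-e^{-r\Delta})]\ge\mathbb E_t[e^{-\beta_rN}-1]\\
&\ge\beta_r\mathbb E_t[-N;\,\tau\le T]-\mathbb P_t(T<\tau).
\end{aligned}
$$
The left side is also nonnegative. Hence, for $r\ge M$,
$$
Y_t-Y_t^r\ge g_0\,\mathbb E_t[e^{-r_0\Delta}-e^{-r\Delta};\,\tau\le T]\ge g_0\beta_re^{-\beta_rs}\xi-CH. \tag{5.6}
$$

For every $r\ge r_0$ we have $Y_t^r\le Y_t$. For $r<r_0$, the inequality $e^{-rv}-e^{-r_0v}\le(1-r/r_0)(1-e^{-r_0v})$ gives
$$
Y_t^r\le Y_t+C(1-r/r_0)H.
$$

Put $\omega(r)=\min\{1,|r-r_0|/r_0\}$. For a finite $M'>M$, put $c_r=g_0\beta_re^{-\beta_rs}\mathbf 1_{[M,M']}(r)$. Combining the estimates, for every $r\ge0$,
$$
Y_t^r\le G(X_t)+\xi(1-c_r)+(C\omega(r)-\gamma)H,
$$
where $C$ does not depend on $n$, $s$ or $M'$.

The difference quotients of $\phi$ between a point of $[0,\bar g]$ and a point of $[g_0/2,2\bar g]$ lie in a fixed interval $[c_1,C_1]\subset(0,\infty)$. For small $s$, credibility therefore implies
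$$
0\le\int\big[\phi\big(G(X_t)+\xi(1-c_r)\big)-\phi(G(X_t))\big]dF_n+H\Big(C_1C\int\omega\,dF_n-c_1\gamma\Big). \tag{5.7}
$$
Since $\int\omega\,dF_n\to0$, the last term is strictly negative for large $n$. By (5.1) and $p<kg_0$, we can fix such an $n$, and then $M'$, so that $g_0\int_{[M,M']}\beta_r\,dF_n>1$. As $s\downarrow0$, the first term of (5.7) equals
$$
\xi\Big[\phi'(G(X_t))\Big(1-g_0\int_{[M,M']}\beta_r\,dF_n\Big)+o(1)\Big],
$$
with an error that is uniform in $X_t\in B$. It is nonpositive for small $s$, which contradicts (5.7). ∎

### 5.2 Construction of mild equilibria

**Proposition 5.2.** *Assume C-(iii). Let $D$ be given by Proposition 4.3 for $(r_0,k)$ and any $\lambda>1$, $\eta>0$. Then $D^c$ is a mild equilibrium for $F_n$ for all large $n$.*

*Proof.* On $D^c$ the hitting time is zero, so we only need to consider points of $D$. Write $u_r=u_r^D$, $u=u_{r_0}$ and $\tau=\tau_{D^c}$. Choose $k<k''<k'$, with $k'$ below the infimum in Proposition 4.3(b), and put
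$$
h=\frac{u-G}{k'\max\{G,c\}}\quad\text{on }\overline D.
$$
Since $\inf(|\zeta|+|\nabla\zeta|)>0$, following the gradient flow of $\zeta$ shows that
$$
\min\{1,\operatorname{dist}(\cdot,\partial D)\}\le C\zeta\le C'h\quad\text{on }D.
$$
For small $\delta$, Proposition 4.3 then gives $G>2c$, $u=G(1+k'h)$ and $\inf|\nabla h|_x>1$ on $\{h<\delta\}$. By Lemma 3.1,
$$
\ln(u_r/G)\ge-(\sqrt{2r}+C)h\quad\text{on }\{h\le\delta/2\},\quad\text{for all }r\ge0.
$$

By Schauder estimates, $\mathbb E^x[1-e^{-r_0\tau}]\le C\min\{1,\operatorname{dist}(x,\partial D)\}\le Ch(x)$. For $r<r_0+\kappa$ it follows that
$$
u_r\ge u-\bar g\,\frac\kappa{r_0}\,\mathbb E^x[1-e^{-r_0\tau}]\ge u-C\kappa h.
$$
Choose $\kappa>0$ and $\delta'\le\delta/2$ so small that $\ln(u_r/G)\ge k''h$ on $\{h\le\delta'\}$ for these rates. On that set,
$$
\int\ln\frac{u_r}G\,dF_n\ge h\Big[k''F_n\big([0,r_0+\kappa)\big)-\int_{[r_0+\kappa,\infty)}(\sqrt{2r}+C)\,dF_n\Big].
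$$
By (5.1), the bracket tends to $k''-k>0$. So (2.1) gives the equilibrium inequality on $\{h\le\delta'\}$ for large $n$.

On $\{h>\delta'\}$, either $g=0$ and there is nothing to prove, or $u\ge g+k'c\delta'$ and (5.2) applies. ∎

### 5.3 Main result

**Theorem 5.3.** *Assume C-(i) and C-(ii). Let $F_n\to\delta_{r_0}$ weakly, with $r_0>0$, and let (1.2) hold with $k\in[0,\infty)$.*

*(a) For every attitude function, $\limsup_n\overline V_{F_n}\le U_{r_0,k}$.*

*(b) Under C-(iii), $\liminf_nV_{F_n}\ge U^-_{r_0,k}$.*

*(c) Under C-(iii), if $(r_0,k)$ is regular, then*
$$
\lim_nV_{F_n}=\lim_n\overline V_{F_n}=U_{r_0,k}\quad\text{locally uniformly on }\mathbb R^d.
$$
*In that case, for each compact set $S$ and each $\eta>0$, there is a closed set $R$ with smooth boundary such that, for all large $n$, $R$ is a mild equilibrium for $F_n$ and*
$$
v_{F_n}(\cdot,\tau_R)\ge\overline V_{F_n}-\eta\quad\text{on }S.
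$$
*The set $R$ does not depend on $\phi$, and it depends on $(F_n)$ only through $(r_0,k)$.*

*Proof.* Part (a) is Proposition 5.1. Under C-(iii), Propositions 4.3 and 5.2 together with (5.2) give, for large $n$,
$$
V_{F_n}\ge v_{F_n}(\cdot,\tau_{D^c})\ge U_{\lambda r_0,\lambda k}-3\eta\quad\text{on }\mathbb R^d.
$$
Letting $\eta\downarrow0$ and $\lambda\downarrow1$ proves (b).

At a regular pair, Dini's theorem shows that $U_{\lambda r_0,\lambda k}\uparrow U_{r_0,k}$ uniformly on $S$. The upper bound is also uniform on $S$, because Proposition 5.1 allows moving initial states and $U_{r_0,k}$ is continuous. Part (c) follows with $R=D^c$, for $\lambda$ close to $1$ and a smaller value of $\eta$ in Proposition 4.3. ∎

If (1.2) holds with $k=\infty$, Theorem 3.2(a) shows that $\overline V_{F_n}\to g$ uniformly, for every attitude function.

## 6. Impacts of the Attitude Function and the Impatient Minority

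### 6.1 The attitude function

**Example.** Let $X$ be a one-dimensional Brownian motion and $g(x)=(K-e^x)^+$. For $r_0,k>0$ and $\varepsilon_n\downarrow0$, let
$$
F_n=(1-\varepsilon_n)\delta_{r_0}+\varepsilon_n\delta_{k^2/(2\varepsilon_n^2)}.
$$
Then (1.2) holds. Put $\beta=\sqrt{2r_0}$, and define $a^*$ by
$$
e^{a^*}=(\beta+k)g(a^*),\qquad\text{so that}\qquad g(a^*)=\frac K{1+\beta+k}.
$$
On $[a^*,\infty)$, the function $g(a^*)e^{-\beta(x-a^*)}$ dominates $g$ by convexity. Its slope at $a^*$ exceeds that of $g$ by $kg(a^*)$. It thus defines an $(r_0,k)$-subsolution, and it depends continuously on $(r_0,k)$. Hence
$$
U^-_{r_0,k}(\ln K)\ge g(a^*)e^{-\beta(\ln K-a^*)}. \tag{6.1}
$$
Under C-(iii), $e^{a^*}$ is the limit of the explicit thresholds of Deng, Yu and Zhang (2023). Without C-(iii), the value in (6.1) can be out of reach.

**Proposition 6.1.** *Suppose that $\phi$ violates C-(iii). For all $r_0,k>0$ there is $K>0$ such that, in this example,*
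$$
\limsup_nV_{F_n}(\ln K)<U^-_{r_0,k}(\ln K).
$$
*Thus the conclusion of Theorem 5.3(b) holds in all our models if and only if $\phi$ satisfies C-(iii).*

*Proof.* Let $h=\phi\circ\exp$, and choose $t_1<t_2$ with $h'(t_1)>h'(t_2)$. A minimizer $t_3$ of $h'$ on $[t_1,t_2]$ satisfies $t_3>t_1$ and $h(t_3)-h(t_1)>(t_3-t_1)h'(t_3)$. So there are $y,s_0>0$ with
$$
\phi(y)-\phi(ye^{-s_0})>s_0\,y\phi'(y). \tag{6.2}
$$
Take $K=y(1+\beta+k)$, so that $g(a^*)=y$.

Consider mild equilibria $R_n$ whose values at $\ln K$ tend to a positive limit along a subsequence. Let $a_n=\sup(R_n\cap(-\infty,\ln K])$. From $x\in(a_n,\ln K]$, a member with rate $r$ receives at most $g(a_n)e^{-\sqrt{2r}(x-a_n)}$. Along a further subsequence, therefore, $a_n\to a\in(-\infty,\ln K)$, and the limiting value is at most $g(a)e^{-\beta(\ln K-a)}$.

Fix $s>0$. For large $n$, the equilibrium inequality at $a_n+s\varepsilon_n/k$ implies
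$$
(1-\varepsilon_n)\phi\big(g(a_n)e^{-\beta s\varepsilon_n/k}\big)+\varepsilon_n\phi\big(g(a_n)e^{-s}\big)\ge\phi\big(g(a_n+s\varepsilon_n/k)\big).
$$
Subtract $\phi(g(a_n))$, divide by $\varepsilon_n$ and pass to the limit. This gives
$$
\frac sk\,\phi'(g(a))\big(e^a-\beta g(a)\big)\ge\phi(g(a))-\phi(g(a)e^{-s}).
$$
Letting $s\downarrow0$ shows that $a\ge a^*$. Taking $s=s_0$ and using (6.2) excludes $a=a^*$. Since $g(a)e^{\beta a}$ is strictly decreasing on $[a^*,\ln K]$, the limiting value is strictly below the right side of (6.1). ∎

### 6.2 The strength of the minority

We need one barrier estimate.

**Lemma 6.2.** *Let $(A,z)$ be an $(r,k)$-subsolution and $0<l\le1$. Suppose that $A$ misses $B_l(x_1)$ and meets its boundary. With $m=\sup_{\overline B_{2l}(x_1)}z$,*
$$
k\inf_{\{z=0\}}g\le C(m/l+l),
$$
*where $C$ depends only on $b,\sigma,G$ and $r$.*

*Proof.* Let $\psi=\Lambda l\,(e^{-K}-e^{-K|x-x_1|^2/l^2})$. Take $K$ large, and then $\Lambda=C(m/l+l)$ with $C$ large. On the annulus $l\le|x-x_1|\le2l$ we then have $(\mathcal L-r)(G+\psi)<0$, and $\psi>m$ on the outer sphere.

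The maximum of $z-\psi$ over $A\cap\overline B_{2l}(x_1)$ is nonnegative, so it is attained away from the outer sphere. The resulting test violates (S1). It must satisfy (S2), and its gradient is at most $C\Lambda$. ∎

**Corollary 6.3.** *Assume C-(iii). Let $F_n\to\delta_{r_0}$ weakly, with $r_0>0$ and $U_{r_0,0}\not\equiv g$. Then $V_{F_n}$ converges pointwise to the classical value $U_{r_0,0}$ if and only if $\int\sqrt r\,dF_n\to\sqrt{r_0}$.*

*Proof.* Sufficiency follows from Theorem 5.3(c), since $(r_0,0)$ is regular.

For necessity, suppose that $V_{F_n}\to U_{r_0,0}$ and that a subsequence satisfies (1.2) with $k>0$. Theorem 3.2(a) excludes $k=\infty$. Theorem 5.3(a) then forces $U_{r_0,k}=U_{r_0,0}$.

Let $(A,z)$ be the largest $(r_0,k)$-subsolution. The set $A$ is nonempty because $U_{r_0,0}\not\equiv g$. If $A=\mathbb R^d$, every test at a zero of $z$ would have zero gradient, so (S2) would never hold. Maximizing $U_{r_0,k}-\eta\langle x\rangle$ would then give $U_{r_0,k}\le0$, which is false.

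Hence some $x_0\in\partial A$ has exterior tangent balls of all small radii, and $z(x_0)=0$. The classical value solves an obstacle problem with the smooth obstacle $G$, so it is $C^1$ (Friedman, 1982). Thus $z(x)=o(|x-x_0|)$. By Proposition 4.2(a), $\inf_{\{z=0\}}g>0$. Letting $l\downarrow0$ in Lemma 6.2 gives $k=0$, a contradiction. ∎

For payoffs bounded away from zero, the gain from waiting ends with a jump as $k$ grows.

**Proposition 6.4.** *Suppose that $\inf G>0$, $r>0$ and $U_{r,0}\not\equiv g$. There are $k^*\in(0,\infty)$ and $m_*>0$ such that*
$$
\sup(U_{r,k}-g)\ge m_*\quad\text{for }k<k^*,\qquad U_{r,k}=g\quad\text{for }k>k^*.
$$

*Proof.* Let $k^*=\sup\{k:U_{r,k}\not\equiv g\}$. Proposition 4.3 with $k=0$, $\lambda$ close to $1$ and $\eta$ small gives a nonempty $D$. The pair $(\overline D,u_r^D-G)$ is an $(r,k)$-subsolution for small $k>0$, so $k^*>0$.

Let $k>\sup|\nabla G|_x/G$, and suppose that a subsolution has $A\ne\emptyset$. For small $\eta$, the test at a maximum of $G+z-\eta\langle x\rangle$ on $A$ violates both (S1) and (S2). So $k^*<\infty$.

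By monotonicity, it remains to bound $m=\sup z$ from below over all $(r,k^*/2)$-subsolutions with $A\ne\emptyset$. Maximizing $G-\eta\langle x\rangle$ yields a point $x_1$ with $(\mathcal L-r)G(x_1)<0$. Choose $\kappa,l\in(0,1)$ small, independently of the subsolution, and suppose that $m<\kappa l^2$.

If $x\in A\cap B_l(x_1)$, then $z-\kappa|\cdot-x|^2$ has a nonnegative maximum on $A\cap\overline B_l(x)$, attained inside the ball. The corresponding test violates both (S1) and (S2). So $A$ misses $B_l(x_1)$.

Translate this ball until it touches $A$. Lemma 6.2 gives $(k^*/2)\inf G\le2Cl$, which is false for small $l$. Hence $m\ge\kappa l^2$. ∎

Combined with Theorem 5.3, this shows that an arbitrarily small fraction of the group can remove essentially the whole value of waiting. For a fraction $\varepsilon$, a discount rate of order $\varepsilon^{-2}$ suffices.
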